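# HOW MANY PRODUCT PRIORS MUST BE MIXED TO ADAPT TO THE SMOOTHNESS OF AN INFINITE-DIMENSIONAL NORMAL MEAN?

Claude

*Autonomous unpublished manuscript*

In the Gaussian sequence model with noise variance $1/n$, Belitser and Ghosal (2003) obtained the optimal posterior rate at every Sobolev smoothness in a discrete set by mixing one Gaussian product prior for each smoothness. We show that fewer components never suffice. A mixture of a fixed number $K$ of product priors, even non-Gaussian ones depending on $n$, is rate optimal for at most $K$ values of the smoothness $q$.

We then find the price of using too few components. Let each component make blocks of at most $L$ coordinates independent, where $K$ and $L$ may vary with $n$, and let $q$ range over a compact subset of $(0,\infty)$. For the maximal quadratic risk of the posterior, and also of its mean, the best such prior loses, at the worst $q$, a factor of order $1+\Delta_K(\log n)/L$ in sample size. Here $\Delta_K$ is the least length of $K$ equal intervals covering the values of $1/(2q+1)$. We obtain the sharp constant whenever this factor diverges. In particular, rate optimal risks over a nondegenerate compact interval are possible if and only if $KL\gtrsim\log n$. For fixed $K$ and $L=1$, heavy-tailed priors that do not depend on $n$ come arbitrarily close to the sharp constant at each fixed $q$.

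*Key words and phrases.* Bayesian adaptation, block prior, exact constant, heavy tails, hierarchical prior, lower bound.

## 1. Introduction.

Let $X=(X_1,X_2,\dots)$ have independent coordinates $X_i\sim N(\theta_{0i},n^{-1})$, with $\theta_0\in\ell_2$ unknown. For $q,Q>0$ put

$$\Theta_q(Q)=\Big\{\theta:\sum_i i^{2q}\theta_i^2\le Q\Big\},\qquad \Theta_q=\bigcup_{Q>0}\Theta_q(Q),\qquad \nu(q)=\frac1{2q+1}.$$

Call a prior $\Pi$, or a sequence of priors, *rate optimal at $q$* if

$$E_{\theta_0}\Pi\{\theta:\|\theta-\theta_0\|>M_nn^{-q/(2q+1)}\mid X\}\to0\quad\text{for all }\theta_0\in\Theta_q\text{ and }M_n\to\infty. \tag{1.1}$$

Belitser and Ghosal (2003, Theorem 3.1) mixed the priors $\bigotimes_iN(0,i^{-2q-1})$ over a discrete set of values of $q$ and proved (1.1) at each of them. For a continuum of values they mixed over a countable dense set and lost an arbitrarily small power of $n$. Using a density on $q$, Knapik, Szabó, van der Vaart and van Zanten (2016) reduced the loss to a logarithmic factor, and Rousseau and Szabó (2017) removed it. Another standard device is a grid of mesh $1/\log n$, which has about $\log n$ points; see Lember and van der Vaart (2007) and, for a recent use, Norets and Petterson (2026).

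All these constructions spend one component on each distinguishable smoothness. This might be an artifact of Gaussian tails. Indeed, a single heavy-tailed product prior already adapts to a continuum up to logarithmic factors [Agapiou and Castillo (2024); see also Agapiou, Castillo and Egels (2026)]. One may therefore hope that a few well-chosen components would remove the logarithms. We show that they do not, and we compute what each further component gains.

For integers $K,L\ge1$, let $\mathcal M(K,L)$ be the class of priors

$$\Pi=\sum_{j=1}^K\lambda_j\Pi_j,\qquad \lambda_j>0,\quad\sum_j\lambda_j=1,$$

with the following property. Each $\Pi_j$ is a probability measure on $\ell_2$ under which the subvectors $\theta_B$ are independent, as $B$ runs through some partition of $\mathbb N$ into sets of at most $L$ elements. These sets are the *blocks* of $\Pi_j$. They need not be intervals and may differ between components. The laws of the $\theta_B$ are arbitrary, components may coincide, and everything may depend on $n$. Thus $\mathcal M(K,1)$ consists of all mixtures of $K$ product priors.

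The closest earlier work is Cai (2008). He proved that estimators acting separately on each coordinate pay a logarithmic factor for adaptation, and that about $\log n$ observations must be pooled to avoid it. Pooling of that order is sufficient [Cai (1999)], and Gao and Zhou (2016) obtained exact posterior rates from priors with growing blocks. These results concern orders of magnitude and correspond to $K=1$. Once $K\ge2$, each coordinate of the posterior mean can depend on all the observations, so bounds on the amount of pooling no longer apply. To our knowledge, the lower bounds for $K\ge2$, the trade-off between $K$ and $L$, and the sharp constants are new.

Several of our tools are borrowed. The change of measure within a block is the mechanism of Lepski (1990) and Brown and Low (1996), on which Cai's argument also rests. Applying Stein's identity to mixture weights follows George (1986) and Leung and Barron (2006). Our optimal priors are of the heavy-tailed type of Agapiou and Castillo (2024), although their variance is infinite and the tail index is tied to the smoothness. Weights that decrease exponentially in the effective dimension appear in Ghosal, Lember and van der Vaart (2008).

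Section 2 treats a finite spectrum at fixed parameter values. The main result, for an arbitrary compact spectrum, is in Section 3. Section 4 concerns priors that do not depend on $n$. Sections 5 and 6 contain the deferred proofs.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or $\ell_2$ norm and inner product, $\bar\Phi$ for the standard normal tail function, and $\log_+=\max(\log,0)$. Constants $c,C>0$ may change from line to line.

## 2. Finite spectrum.

The first result uses the criterion (1.1), in which the true parameter does not move with $n$.

**THEOREM 2.1.** *Fix $K\ge1$, numbers $q_0>q_1>\dots>q_K>0$ and a positive sequence $\zeta_n\to0$. There are points $\theta^m\in\Theta_{q_m}$, $m=0,\dots,K$, with the following property. For every sequence of priors $\Pi^{(n)}\in\mathcal M(K,1)$ there is an $m$ such that*

$$\limsup_{n\to\infty}E_{\theta^m}\Pi^{(n)}\Big\{\theta:\|\theta-\theta^m\|>\zeta_n\Big(\frac{\log n}{n}\Big)^{q_m/(2q_m+1)}\Bigm|X\Big\}=1.$$

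*In particular, such a sequence is rate optimal for at most $K$ values of $q$.*

The last assertion follows by taking $\zeta_n=1/\log\log n$ for large $n$. The proof of the first is in Section 5.

**REMARK 2.1.** The prior of Belitser and Ghosal with $K$ components is rate optimal at $K$ values of $q$. No other choice of product components or weights can therefore improve its count. The power of $\log n$ is also the right one, by Theorem 4.1(ii).

## 3. Arbitrary spectrum: the exact price.

Fix $Q>0$ and a nonempty compact set $\mathcal Q\subset(0,\infty)$. With $\hat\theta$ denoting the coordinatewise posterior mean, consider the two risks

$$R_n(\Pi,\theta_0)=E_{\theta_0}\|\hat\theta-\theta_0\|^2\ \le\ \bar R_n(\Pi,\theta_0)=E_{\theta_0}\int\|\theta-\theta_0\|^2\,d\Pi(\theta\mid X).$$

To compare different values of $q$, we express a risk as a loss of sample size. Let

$$\varphi_n(q,T)=\{(2q+1)Q\}^{1/(2q+1)}\,(T/n)^{2q/(2q+1)}.$$

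The *price* $T_n(\Pi,q)\in[0,\infty]$ is defined by

$$\sup_{\theta_0\in\Theta_q(Q)}R_n(\Pi,\theta_0)=\varphi_n\big(q,T_n(\Pi,q)\big).$$

Define $\bar T_n(\Pi,q)\ge T_n(\Pi,q)$ from $\bar R_n$ in the same way. Pinsker (1980) proved that the minimax risk over $\Theta_q(Q)$ is asymptotic to $\varphi_n(q,q/(q+1))$. A bounded price thus means the optimal rate.

Let $\Delta_K$ be the least $\Delta\ge0$ such that $K$ closed intervals of length $\Delta$ cover $\nu(\mathcal Q)$. Clearly $\Delta_K\le1/K$.

**THEOREM 3.1.** *Let $K=K_n$ and $L=L_n$ be any sequences of positive integers. Put*

$$T_n^*=\inf_{\Pi\in\mathcal M(K,L)}\ \sup_{q\in\mathcal Q}T_n(\Pi,q),\qquad \Lambda_n=\frac{2\Delta_K\log n}{L}.$$

*Then $T_n^*\asymp1+\Lambda_n$ as $n\to\infty$. If $\Lambda_n\to\infty$, then*

$$T_n^*=(1+o(1))\,\Lambda_n. \tag{3.1}$$

*Both assertions also hold with $\bar T_n$ in place of $T_n$.*

**REMARK 3.1.** If $\mathcal Q=[q',q'']$ with $q'<q''$, and $KL=o(\log n)$, then

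$$T_n^*\sim2\Big(\frac1{2q'+1}-\frac1{2q''+1}\Big)\frac{\log n}{KL}.$$

Doubling the number of components therefore has the same effect as doubling the block size, even at the level of constants. The price can be kept bounded if and only if $KL\gtrsim\log n$. For $L=1$, the customary grid of mesh $1/\log n$ has the smallest possible order of cardinality.

**REMARK 3.2.** Belitser and Ghosal (2003, Remark 7.1) attribute the difficulty of a continuous spectrum to the lack of separation between its points. The numbers $\Delta_K$ measure this difficulty. For instance, $\mathcal Q=\{1\}\cup\{1+1/m:m\ge1\}$ has $\Delta_K\asymp K^{-2}$. For this spectrum, a number of product components of order $\sqrt{\log n}$ is necessary and sufficient for a bounded price.

The lower bound is a counting argument. We place weak signals in $K$ successive frequency bands. A component that responds to the signal in a band also responds to pure noise there, often enough to spoil its performance at every smoother truth. So each band must be the highest band to which some component responds. The truth $\theta_0=0$ requires one more component, which responds to none. For the posterior mean there is a further difficulty, since an average of inaccurate estimators may be accurate. We exclude this by Gaussian integration by parts. The outcome is the following lemma, proved in Section 5.

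**LEMMA 3.1.** *Let $\Pi\in\mathcal M(K,L)$, let $q_0>\dots>q_K$ belong to $\mathcal Q$, and let $\tau_0,\dots,\tau_K>0$. All of these, including $K$ and $L$, may depend on $n$. Suppose that $\min_m\tau_m\to\infty$, that $\max_m\tau_m=O(\min_m\tau_m)$, and that*

$$L\tau_m\le2\{\nu(q_m)-\nu(q_{m-1})\}\log n,\qquad m=1,\dots,K. \tag{3.2}$$

*Then $\liminf_n\max_{0\le m\le K}T_n(\Pi,q_m)/\tau_m\ge1$.*

For the upper bound, fix $\eta>0$ and split $\mathbb N$ into the blocks $B_b=\{(b-1)L+1,\dots,bL\}$, $b\ge1$. For $p>0$, let $H_{p,L}$ be the law of $\theta$ given by

$$\theta_{B_b}=b^{-p-1/2}S_bG_b,\qquad \Pr(S_b>x)=x^{-d}\quad(x\ge1),\qquad d=\frac{1+\eta}{p+1/2}, \tag{3.3}$$

where $G_b\sim N(0,I_L)$ and all the $S_b$ and $G_b$ are independent. For $L=1$, this is the Gaussian prior of smoothness $p$ with independent Pareto factors attached to the coordinates. For $\eta<2p$ it lives on $\ell_2$, by (6.3) below. At $\eta=0$ it would not, by the Borel–Cantelli lemma. The next lemma is proved in Section 6.

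**LEMMA 3.2.** *Fix $0<\underline p<\bar p$ and $0<\eta<\min(1,2\underline p)$. There are constants $\kappa>1$ and $\beta>0$ depending only on these three numbers, and a constant $C$ depending also on $Q$, with the following property.*

*Let $K,L\le\log n$ and $p_1,\dots,p_K\in[\underline p,\bar p]$, in any order. Put $r_j=\kappa^Ln^{\nu(p_j)}$ and $\Pi=\sum_j\lambda_jH_{p_j,L}$. For $q\in[\underline p,p_1]$ and $0<\varepsilon\le1/2$, set $T=2(1+\eta)\{\nu(q)-\nu(p_1)\}(\log n)/L$. Then*

$$(1-\varepsilon)\sup_{\theta_0\in\Theta_q(Q)}\bar R_n(\Pi,\theta_0)\le\varphi_n(q,T)+\frac Cn\Big(\frac{n^{\nu(q)}}{\varepsilon}+r_1\Big) \tag{3.4}$$

*holds in each of the following cases:*

(i) *$\lambda_j$ is proportional to $e^{-\beta r_j}$;*

(ii) *$L=1$, the numbers $K$, $q$, $p_j$ and $\lambda_j>0$ are fixed, and $n$ is sufficiently large.*

If $r_1\le\kappa n^{\nu(q)}$, division by $\varphi_n(q,1)$ turns (3.4) into

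$$(1-\varepsilon)\,\bar T_n(\Pi,q)^{1-\nu(q)}\le T^{1-\nu(q)}+C/\varepsilon. \tag{3.5}$$

The two bounds are matched by a classical property of intervals, usually attributed to Gallai.

**LEMMA 3.3.** *Consider a family of compact intervals with right endpoints in $\nu(\mathcal Q)$. Either $K+1$ of them are pairwise disjoint, or some set of at most $K$ points of $\nu(\mathcal Q)$ meets them all.*

**PROOF.** Call the family $\mathcal F_1$. While $\mathcal F_j$ is nonempty, let $x_j\in\nu(\mathcal Q)$ be the infimum of its right endpoints, and let $\mathcal F_{j+1}$ consist of its members lying strictly to the right of $x_j$. The discarded members contain $x_j$. If the family is exhausted within $K$ steps, we are done. Otherwise take a member of $\mathcal F_{K+1}$, and for $j=K,\dots,1$ choose a member of $\mathcal F_j$ lying strictly to the left of the previous choice. This is possible by the definition of $x_j$. □

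**PROOF OF THEOREM 3.1.** It suffices to bound $T_n$ from below and $\bar T_n$ from above.

Suppose that $\Lambda_n\to\infty$, and put $\Delta'=(1-1/n)\Delta_K$. No $K$ points meet all the intervals $[\nu(q)-\Delta',\nu(q)]$, $q\in\mathcal Q$, since otherwise $K$ intervals of length $\Delta'$ would cover $\nu(\mathcal Q)$. Lemma 3.3 gives $q_0>\dots>q_K$ in $\mathcal Q$ with $\nu(q_m)-\nu(q_{m-1})>\Delta'$. Lemma 3.1, with all $\tau_m=(1-1/n)\Lambda_n$, yields $\liminf T_n^*/\Lambda_n\ge1$. This argument also applies along subsequences, and Pinsker's theorem gives $\liminf T_n^*>0$ in every case. Hence $T_n^*\gtrsim1+\Lambda_n$.

For the upper bound, take $\underline p=\min\mathcal Q$, define $\bar p$ by $\nu(\bar p)=\nu(\max\mathcal Q)/2$, and fix $\eta$ as in Lemma 3.2. Let $c_0=\min\{1,\nu(\bar p)/\log\kappa\}$.

Assume first that $K\le\log n$ and $L\le c_0\log n$. Cover $\nu(\mathcal Q)$ by $K$ intervals $[x_j,x_j+\Delta_K]$ with $x_j\in\nu(\mathcal Q)$, and define $p_j\in[\underline p,\bar p]$ by

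$$\nu(p_j)=x_j-\frac{L\log\kappa}{\log n}.$$

Then $r_j=n^{x_j}$. Use the weights of Lemma 3.2(i). Given $q\in\mathcal Q$, number the components so that $\nu(q)\in[x_1,x_1+\Delta_K]$. Then (3.5) holds, and $T\le(1+\eta)(\Lambda_n+2\log\kappa)$. Since $1-\nu(q)\ge1-\nu(\underline p)>0$, we get $\sup_q\bar T_n(\Pi,q)=O(1+\Lambda_n)$.

If $K$ or $L$ exceeds the assumed bound, reduce it to the integer part of that bound. This shrinks the class of priors, and the new value of $\Lambda_n$ is bounded because $\Delta_K\le1/K$. So the order bound holds in general.

Finally, if $\Lambda_n\to\infty$, then $KL=o(\log n)$ and no reduction is needed. In this case (3.5) gives

$$\limsup_n\ \sup_{q\in\mathcal Q}\bar T_n(\Pi,q)/\Lambda_n\le(1+\eta)(1-\varepsilon)^{-1/(1-\nu(\underline p))}.$$

As $\eta$ and $\varepsilon$ can be arbitrarily small, (3.1) follows. □

## 4. Priors that do not depend on the sample size.

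The priors just used depend on $n$. For fixed $K$ and $L=1$, we can remove this dependence and describe the price as a function of $q$. The statements in this section are for each fixed $q$; uniformity in $q$ is not asserted. For $P=(p_1,\dots,p_K)\in\mathcal Q^K$, define the sawtooth function

$$g_P(q)=\min\{\nu(q)-\nu(p_j):p_j\ge q\},\qquad\min\emptyset=\infty.$$

**THEOREM 4.1.** *Let $K$ be fixed.*

(i) *For every sequence $\Pi^{(n)}\in\mathcal M(K,1)$ there is a $P\in\mathcal Q^K$ such that*

$$\limsup_n\frac{T_n(\Pi^{(n)},q)}{\log n}\ge2g_P(q)\qquad\text{for all }q\in\mathcal Q.$$

(ii) *Let $P\in\mathcal Q^K$ and $0<\eta<\min(1,2\min\mathcal Q)$. For any fixed positive weights, the prior $\Pi=\sum_j\lambda_jH_{p_j,1}$ satisfies*

$$\limsup_n\frac{\bar T_n(\Pi,q)}{\log n}\le2(1+\eta)g_P(q)\qquad\text{for all }q\in\mathcal Q,$$

*and $\bar T_n(\Pi,p_j)=O(1)$ for each $j$.*

Thus, on the scale $\log n$ and up to the factor $1+\eta$, every mixture of $K$ product priors is matched, at all $q\in\mathcal Q$ at once, by a fixed mixture of $K$ priors of the form (3.3).

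**PROOF.** Let $t(q)$ be the upper limit in (i), and consider the intervals $[\nu(q)-t(q)/2,\nu(q)]$ for which $t(q)<\infty$. Suppose that $K+1$ of them, indexed by $q_0>\dots>q_K$, are pairwise disjoint. Then $t(q_m)<2\{\nu(q_m)-\nu(q_{m-1})\}$ for $m\ge1$. This contradicts Lemma 3.1, applied with equality in (3.2) and $\tau_0=(t(q_0)+1)\log n$. By Lemma 3.3, some points $\nu(p_1),\dots,\nu(p_K)$ meet all the intervals, which is (i).

For (ii), we may assume that $g_P(q)<\infty$. Number the components so that $p_1$ attains the minimum defining $g_P(q)$. Now apply (3.5), in case (ii) of Lemma 3.2, and let $\varepsilon\to0$. At $q=p_1$ we have $T=0$, so the price is bounded. □

## 5. Proof of Lemma 3.1 and Theorem 2.1.

In this section and the next we rescale to unit noise. Write $Y=\sqrt nX=\mu+\xi$, where $\mu=\sqrt n\theta_0$ and the $\xi_i$ are independent standard normal variables. Priors are regarded as laws of $v=\sqrt n\theta$.

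The posterior is $\sum_jw_j\Pi_j(\cdot\mid Y)$, where $\sum_jw_j=1$ and

$$w_j\propto\lambda_j\prod_B\int\exp\{\langle Y_B,v_B\rangle-\|v_B\|^2/2\}\,d\Pi_j(v).$$

The product runs over the blocks of $\Pi_j$. It converges almost surely to a finite positive limit. Indeed, it is the density of the marginal law of $Y$ under $\Pi_j$ with respect to the law of $\xi$, and all shifts of the latter by elements of $\ell_2$ are equivalent. Under $\Pi_j(\cdot\mid Y)$ the blocks are independent, and the law of $v_B$ depends only on $Y_B$.

Let $\delta_j$ be the mean of $\Pi_j(\cdot\mid Y)$, and let $\delta=\sum_jw_j\delta_j$. Differentiation with respect to $Y_i$ gives

$$\partial_iw_j=w_j(\delta_{ji}-\delta_i),\qquad\partial_i\delta_i=\operatorname{var}(v_i\mid Y). \tag{5.1}$$

By Jensen's inequality,

$$\int\|v_B-Y_B\|^2d\Pi_j(v\mid Y)\le-2\log\int e^{-\|v_B-Y_B\|^2/2}d\Pi_j(v)\le C_{j,B}(1+\|Y_B\|^2).$$

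This growth bound justifies the integrations by parts below. For a finite set $I$, Stein's identity and (5.1) give $E\sum_{i\in I}\operatorname{var}(v_i\mid Y)=E\langle\xi_I,\delta_I-\mu_I\rangle$. Consequently, with $R=E\|\delta-\mu\|^2$,

$$E\int\|v_I-\mu_I\|^2\,d\Pi(v\mid Y)\le R+\sqrt{|I|R}. \tag{5.2}$$

*The configuration.* Fix $0<\varepsilon<1/3$ and put $a=1+\log(1/\varepsilon)$. Let $I_1,\dots,I_K$ be disjoint nonempty finite sets of sizes $N_1,\dots,N_K$, and let $h_1,\dots,h_K\ge a$. Let $\mu^0,\dots,\mu^K\in\ell_2$ satisfy the following condition: on every block, of any component, that meets $I_1\cup\dots\cup I_K$, we have $\mu^0=0$ and $\mu^m=h_m1_{I_m}$ for $m\ge1$. Write $E_m$ for expectation when $\mu=\mu^m$.

A block $B$ of $\Pi_j$ has *level* $l$ if $l$ is the smallest index for which $B$ meets $I_l$. For such a block, $\mu^m_B=0$ for all $m<l$, and $\|\mu_B^l\|\le\sqrt L\,h_l$. The blocks of level $l$ contain all but at most

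$$U_l=(L-1)(N_1+\dots+N_{l-1})$$

elements of $I_l$. For a block of level $l$, put $e_B=\mu^l_B/\|\mu^l_B\|$ and

$$A_B=\big\{y\in\mathbb R^B:\ \Pi_j(\langle e_B,v_B\rangle\ge a\mid Y_B=y)\ge\varepsilon\big\}.$$

Call $B$ *responsive* if $\Pr(\mu^l_B+\xi_B\in A_B)\ge\varepsilon$. Call the component $j$ *active at level $l$* if its responsive blocks of level $l$ contain at least $\varepsilon N_l$ elements of $I_l$. These notions do not depend on the data.

Assign to each component the highest level at which it is active, or $0$ if there is none. There are $K$ components and $K+1$ possible values, so some value $m\in\{0,\dots,K\}$ is omitted. For this $m$:

> (∗) Every component is either active at some level $l>m$, or else $m\ge1$ and the component is not active at level $m$.

The next two lemmas treat the two alternatives.

**LEMMA 5.1.** *Suppose that $j$ is not active at level $m\ge1$. There is a function $D_j(v)\in[0,N_m]$ such that*

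$$\|v_{I_m}-\mu^m_{I_m}\|^2\ge(h_m-a)^2\{N_m-U_m-D_j(v)\}. \tag{5.3}$$

*Moreover, under $\mu^m$, the variable $\bar D_j=\int D_j\,d\Pi_j(\cdot\mid Y)$ has mean at most $3\varepsilon N_m$ and variance at most $LN_m$.*

**PROOF.** Let $D_j(v)=\sum_B|B\cap I_m|\,1\{\langle e_B,v_B\rangle\ge a\}$, summed over the blocks of level $m$. The unit vector $e_B$ is supported in $I_m$. So a block with $\langle e_B,v_B\rangle<a$ contributes at least

$$(\|\mu_B^m\|-a)^2\ge|B\cap I_m|(h_m-a)^2$$

to the left side of (5.3). This proves (5.3).

Responsive blocks contribute less than $\varepsilon N_m$ to $\bar D_j$. For any other block of level $m$, we have $E_m\Pi_j(\langle e_B,v_B\rangle\ge a\mid Y)\le2\varepsilon$. This bounds the mean. The summands of $\bar D_j$ are independent, so its variance is at most $\sum_B|B\cap I_m|^2\le LN_m$. □

Put

$$t_l=\sqrt L\,h_l+2+\bar\Phi^{-1}(\varepsilon),\qquad F_l=\varepsilon N_l\bar\Phi(t_l)/L.$$

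**LEMMA 5.2.** *Suppose that $j$ is active at level $l$ and that $0\le m<l$. Then*

$$E_m\Pi_j\big(\|v-\mu^m\|^2<\varepsilon F_l/2\mid Y\big)\le\frac4{\varepsilon F_l} \tag{5.4}$$

*and*

$$E_mw_j\le\frac{E_m[w_j\|\delta-\mu^m\|^2]}{F_l}+3\sqrt{\frac{t_l+2}{F_l}}. \tag{5.5}$$

**PROOF.** Throughout, $B$ ranges over the responsive blocks of level $l$ of $\Pi_j$. There are at least $\varepsilon N_l/L$ of them, and $Y_B=\xi_B$ on each.

Moving $y$ in the direction $e_B$ tilts the posterior law of $\langle e_B,v_B\rangle$ exponentially, and hence increases it stochastically. Therefore $A_B+se_B\subset A_B$ for $s\ge0$. The means $\mu^l_B$ and $-2e_B$ are at distance at most $\sqrt Lh_l+2$. Responsiveness and the Neyman–Pearson lemma thus give

$$\Pr(\xi_B\in A_B)\ge\Pr(\xi_B\in A_B+2e_B)\ge\bar\Phi(t_l). \tag{5.6}$$

Draw $Y$ under $\mu^m$, and then $v$ from $\Pi_j(\cdot\mid Y)$. The events $\{\langle e_B,v_B\rangle\ge a\}$ are independent, and each has probability at least $\varepsilon\bar\Phi(t_l)$. The number that occur is at most $\|v-\mu^m\|^2$, because $a\ge1$. This number has mean at least $\varepsilon F_l$ and variance at most its mean. Chebyshev's inequality proves (5.4).

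We turn to (5.5). For $y\in A_B$, let $\chi(s)$ be the cumulant generating function of $\langle e_B,v_B\rangle$ under $\Pi_j(\cdot\mid Y_B=y)$. By convexity, $\chi'(1)\ge\chi(1)\ge a+\log\varepsilon=1$. Since $\chi'(1)$ is the posterior mean of $\langle e_B,v_B\rangle$ at $y+e_B$, we obtain

$$\langle e_B,\delta_{j,B}\rangle\ge1\qquad\text{whenever }Y_B\in A_B+e_B. \tag{5.7}$$

Define

$$\psi_B=\int_1^21_{A_B}(Y_B-se_B)\,ds,\qquad z_B=\langle e_B,\xi_B\rangle.$$

Then $1\{Y_B\in A_B+2e_B\}\le\psi_B\le1\{Y_B\in A_B+e_B\}$. In the direction $e_B$, the function $\psi_B$ is Lipschitz, with derivative $\psi_B'\in\{0,1\}$ almost everywhere.

Integration by parts in $z_B$ shows that $z_B\psi_B-\psi_B'$ has mean zero and variance $E\psi_B^2+E(\psi_B')^2$. Moreover,

$$E(\psi_B')^2=E\psi_B'=Ez_B\psi_B\le t_lE\psi_B+E(z_B-t_l)_+\le(t_l+1)E\psi_B.$$

The last step uses (5.6) and the bound $E(z_B-t)_+\le\bar\Phi(t)$, valid for $t\ge1$.

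Regard each $e_B$ as an element of $\ell_2$, and set

$$g=\sum_B\psi_Be_B,\qquad\Psi=\sum_B\psi_B,\qquad\Xi=\sum_B(z_B\psi_B-\psi_B'),\qquad f=E_m\Psi.$$

Then $f\ge F_l$ by (5.6). Independence of the blocks gives $\operatorname{var}\Psi\le f$ and $E_m\Xi^2\le(t_l+2)f$. Integrating by parts once more and using (5.1),

$$E_m[w_j\langle\delta_j-\delta,g\rangle]=E_m[w_j\Xi]\le\sqrt{(t_l+2)f}.$$

By (5.7), $\langle\delta_j,g\rangle\ge\Psi$. Also $\langle\mu^m,g\rangle=0$ and $\|g\|^2\le\Psi$, so that $\langle\delta,g\rangle\le\frac12\|\delta-\mu^m\|^2+\frac12\Psi$. Hence

$$E_m[w_j\Psi]\le E_m[w_j\|\delta-\mu^m\|^2]+2\sqrt{(t_l+2)f}.$$

The left side is at least $fE_mw_j-\sqrt f$. Dividing by $f\ge F_l$ gives (5.5). □

**PROOF OF LEMMA 3.1.** Write $\nu_m=\nu(q_m)$, $\nu^*=\nu(\min\mathcal Q)<1$ and $\tau=\min_m\tau_m$. If the assertion fails, there is a $\rho\in(0,1)$ such that, along a subsequence, $T_n(\Pi,q_m)\le\rho^2\tau_m$ for all $m$. Fix $\varepsilon>0$ with $1-3\varepsilon>\rho^{1-\nu^*}$. All asymptotic statements below hold along this subsequence, uniformly in $m$ and $l$.

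For $m=0,\dots,K$ put

$$h_m^2=\rho\tau_m,\qquad\bar N_m=\{(2q_m+1)nQ/h_m^2\}^{\nu_m}.$$

Then $cn^{\nu_m}/\tau\le\bar N_m\le Cn^{\nu_m}$. Summing (3.2) gives $KL\tau\le2\log n$. So $K$, $L$ and all the $\tau_m$ are $O(\log n)$, whereas $\bar N_m\ge n^c$. Also, by (3.2),

$$L\bar N_{m-1}/\bar N_m\le CL\tau e^{-L\tau/2}\to0.$$

Take $\mu^0=0$, and for $m\ge1$ take

$$I_m=\{i:\bar N_{m-1}-1<i\le\bar N_m-1\},\qquad\mu^m=h_m1_{I_m}.$$

For large $n$ this is a configuration of the kind described above, with $N_m\sim\bar N_m$ and $U_m=o(N_m)$.

Since $\sum_{i\le x-1}i^{2q}\le x^{2q+1}/(2q+1)$, we have $\mu^m/\sqrt n\in\Theta_{q_m}(Q)$. Therefore

$$R^{(m)}:=E_m\|\delta-\mu^m\|^2\le n\varphi_n(q_m,\rho h_m^2)=\rho^{1-\nu_m}\bar N_mh_m^2\le C\tau n^{\nu_m}. \tag{5.8}$$

On the other hand, $\log\bar\Phi(t_l)=-(\rho+o(1))L\tau_l/2$. Together with (3.2), this gives

$$F_l\ge n^{\nu_{l-1}}\exp\{(1-\rho-o(1))L\tau_l/2\}.$$

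It follows that $\max_{m<l}R^{(m)}/F_l\to0$ and $K\max_l\sqrt{(t_l+2)/F_l}\to0$.

Take $m$ as in (∗), and let $\mathcal J$ be the set of components that are active at some level above $m$. Summing (5.5) and using $\sum_jw_j=1$, we find

$$E_m\sum_{j\in\mathcal J}w_j\to0.$$

This rules out $m=0$ for large $n$, since in that case $\mathcal J$ contains every component. So $m\ge1$, and Lemma 5.1 applies to each $j\notin\mathcal J$. It gives $E_m[w_j\bar D_j]\le3\varepsilon N_mE_mw_j+\sqrt{LN_m}$. Hence

$$\begin{aligned}E_m\int\|v_{I_m}-\mu^m_{I_m}\|^2d\Pi(v\mid Y)&\ge(h_m-a)^2\Big\{\big((1-3\varepsilon)N_m-U_m\big)E_m\sum_{j\notin\mathcal J}w_j-K\sqrt{LN_m}\Big\}\\&=(1-3\varepsilon-o(1))N_mh_m^2.\end{aligned}$$

By (5.2), (5.8) and $h_m\to\infty$, the left side is at most $(\rho^{1-\nu^*}+o(1))N_mh_m^2$. This contradicts the choice of $\varepsilon$. □

**PROOF OF THEOREM 2.1.** Write $\nu_m=\nu(q_m)$ and $\gamma=\min_{m\ge1}(\nu_m-\nu_{m-1})$. We choose sample sizes $n_1<n_2<\cdots$ recursively. At stage $r$ let $\varepsilon=\varepsilon_r=2^{-r-1}$. For a candidate $n$ and $m=1,\dots,K$, put

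$$h_m^2=h^2=\gamma\log n,\qquad N_m=\lfloor(\varepsilon n/h^2)^{\nu_m}\rfloor,\qquad I_{m,r}=\{N_m+1,\dots,2N_m\}.$$

After rescaling, the squared radius in the theorem is $\varrho_m=\zeta_n^2n^{\nu_m}(\log n)^{1-\nu_m}$.

With $r$ fixed and $n\to\infty$, we have $\varrho_m=o(N_mh^2)$ for $m\ge1$, and $F_l=n^{\nu_l-\gamma/2+o(1)}$. We can thus take $n=n_r$ so large that the sets $I_{m,r}$ are nonempty and disjoint from one another and from those of all earlier stages, that $h\ge2a$, and that

$$\varrho_m<N_mh^2/8\quad(m\ge1),\qquad\varrho_m<\varepsilon F_l/2\quad(0\le m<l),\qquad4/(\varepsilon F_l)\le\varepsilon\quad(l\ge1).$$

Define $\theta^0=0$, and for $m\ge1$ define

$$\theta^m=\sum_r\Big(\frac{\gamma\log n_r}{n_r}\Big)^{1/2}1_{I_{m,r}}.$$

These points do not depend on the priors. They satisfy $\sum_ii^{2q_m}(\theta^m_i)^2\le4^{q_m}\sum_r\varepsilon_r<\infty$.

Since $L=1$, the vectors $\mu^m=\sqrt{n_r}\,\theta^m$ and the sets $I_{m,r}$ form a configuration at $n=n_r$, with all $U_m=0$. Given the priors, a single value $m$ satisfies (∗) for infinitely many $r$. For these $r$, and for every component $j$,

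$$E_m\Pi_j(\|v-\mu^m\|^2\le\varrho_m\mid Y)\le6\varepsilon_r.$$

Indeed, under the first alternative of (∗) this follows from (5.4). Under the second, (5.3) shows that the event forces $D_j>N_m/2$, and Markov's inequality applies. The expected probability of the same event under the mixture posterior is therefore at most $6K\varepsilon_r$, which tends to zero. □

## 6. Proof of Lemma 3.2.

We first study one component $H=H_{p,L}$, with $p\in[\underline p,\bar p]$. A subscript $b$ denotes restriction to $B_b$. Put $k=n^{\nu(p)}$. After rescaling,

$$v_b=\sigma_bS_bG_b,\qquad\sigma_b=(k/b)^{p+1/2},\qquad\sigma_b^d=(k/b)^{1+\eta}.$$

The index $d$ stays in a compact subset of $(0,2)$. Define

$$Z_b=\int e^{\langle Y_b,v_b\rangle-\|v_b\|^2/2}dH,\qquad\tilde Z_b=\int e^{\langle\xi_b,v_b-\mu_b\rangle-\|v_b-\mu_b\|^2/2}dH=Z_b\,e^{-\langle\xi_b,\mu_b\rangle-\|\mu_b\|^2/2}.$$

Since the prior is symmetric, $Z_b\ge m_b:=\int e^{-\|v_b\|^2/2}dH$.

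The first lemma controls the high frequencies.

**LEMMA 6.1.** *There are $s,\rho\in(0,1)$ and $\kappa>1$, depending only on $\underline p,\bar p,\eta$, and functions $V_b=V_b(Y_b)\ge1$, such that*

$$\frac s2\int\|v_b\|^2dH(v\mid Y)\le\log V_b-\log Z_b. \tag{6.1}$$

*Moreover, with $r=\kappa^Lk$ and for every $M\ge0$,*

$$\sum_b\Big(\log\frac1{m_b}+L\log_+\sigma_b\Big)\le r,\qquad E\prod_{b>M}V_b^\rho\le\exp\Big\{\rho r+C\sum_{b>M}\|\mu_b\|^2\Big\}. \tag{6.2}$$

**PROOF.** Choose $\rho<1$ with $\rho(1+\eta)>1$, and then $s>0$ with $\rho(1+s)<1-s$. Let $\pi_b=\int\min(1,\|v_b\|^2)\,dH$. By concavity,

$$\pi_b\le E\min(1,L\sigma_b^2S_b^2)\le\int_0^1(L\sigma_b^2/t)^{d/2}dt\le CL(k/b)^{1+\eta}. \tag{6.3}$$

As $\pi_b\le1$, comparison with an integral gives $\sum_b\pi_b\le\sum_b\pi_b^\rho\le CLk$.

For $\|v_b\|\le1$ we have $\cosh\langle y,v_b\rangle\le1+\|v_b\|^2e^{\|y\|^2/2}$. For every $v_b$ we have $|\langle y,v_b\rangle|-(1-s)\|v_b\|^2/2\le\|y\|^2/(2-2s)$. By symmetry, therefore,

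$$\int e^{\langle Y_b,v_b\rangle-(1-s)\|v_b\|^2/2}dH\le V_b:=1+\pi_be^{\|Y_b\|^2/(2-2s)}.$$

Jensen's inequality under the posterior now gives (6.1). From $\|Y_b\|^2\le(1+s)\|\xi_b\|^2+(1+1/s)\|\mu_b\|^2$ and the choice of $s$, we get

$$EV_b^\rho\le e^{C\|\mu_b\|^2}(1+C^L\pi_b^\rho).$$

Next, $m_b\ge1-\pi_b$. Restricting to $S_b\le2$ also gives $m_b\ge(1-2^{-d})(1+4\sigma_b^2)^{-L/2}$. Using the first bound when $\pi_b\le1/2$ and the second otherwise, we obtain

$$\log(1/m_b)\le CL\pi_b+L\log_+\sigma_b.$$

Finally, $\sum_b\log_+\sigma_b\le(p+1/2)k$. Both parts of (6.2) follow for a sufficiently large $\kappa$. □

From now on let $\nu=\nu(q)$, $\theta_0\in\Theta_q(Q)$, $L\le\log n$ and $M=\lceil n^\nu/L\rceil$. One prime will refer to the blocks $b\le M$, and two primes to the blocks $b>M$. Note that

$$n^\nu\le ML\le Cn^\nu,\qquad\|\mu''\|^2\le nQ(ML)^{-2q}\le Qn^\nu. \tag{6.4}$$

The second lemma controls the low frequencies and produces the leading constant.

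**LEMMA 6.2.** *Let $q\in[\underline p,p]$ and $T=2(1+\eta)\{\nu-\nu(p)\}(\log n)/L$. There is a nonrandom vector $u$, with $\|u\|^2\le n\varphi_n(q,T)+Cn^\nu$, such that*

$$-2\sum_{b\le M}\log\tilde Z_b\le2\langle\xi,u\rangle+n\varphi_n(q,T)+Cn^\nu+2r.$$

**PROOF.** We use two bounds for each block. From $Z_b\ge m_b$,

$$-2\log\tilde Z_b\le2\langle\xi_b,\mu_b\rangle+\|\mu_b\|^2+2\log(1/m_b). \tag{6.5}$$

For the second bound, put $x=\max(\sigma_b,1)(1+\|\mu_b\|^2/L)^{1/2}$. The event $x\le\sigma_bS_b\le2x$ has probability $(1-2^{-d})(\sigma_b/x)^d$. On the cube $\mu_b+[-1,1]^L$ we have $\|v_b\|\le2x\sqrt L$. The prior density on this cube is thus at least

$$f_0=(1-2^{-d})(\sigma_b/x)^d(8\pi x^2)^{-L/2}e^{-2L}.$$

Integrating over the cube and using its symmetry about $\mu_b$ gives $\tilde Z_b\ge f_0e^{-L/2}$. For $b\le M\le2n^\nu$,

$$2d\log_+(1/\sigma_b)=2(1+\eta)\log_+(b/k)\le LT+C.$$

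It follows that

$$-2\log\tilde Z_b\le LT+2L\log_+\sigma_b+CL\{1+\log(1+\|\mu_b\|^2/L)\}. \tag{6.6}$$

We claim that the last terms in (6.6) sum to at most $Cn^\nu$ over $b\le M$. Let $y_b=Q^{-1}\sum_{i\in B_b}i^{2q}\theta_{0i}^2$, so that $\sum_by_b\le1$. For $2\le b\le M$, every $i\in B_b$ is at least $bL/2$. Since $(ML)^{2q+1}\ge n$, we get $\|\mu_b\|^2/L\le CMy_b(M/b)^{2q}$. Hence

$$\sum_{b=2}^M\log(1+\|\mu_b\|^2/L)\le\sum_{b=2}^M\{CMy_b+2q\log(M/b)\}\le CM.$$

For $b=1$ the logarithm is at most $\log(1+nQ)$. The claim follows from (6.4) and $L\le\log n$.

Use (6.5) for the blocks $b\le M$ with $\|\mu_b\|^2\le LT$, and let $u$ be the restriction of $\mu$ to these blocks. Use (6.6) for the other blocks $b\le M$. In view of (6.2), and since $LT\le4\log n$, it remains to prove that

$$\sum_b\min(\|\mu_b\|^2,LT)\le n\varphi_n(q,T)+LT.$$

We may assume that $T>0$. Put $N=\{(2q+1)nQ/T\}^\nu$, so that $NT=n\varphi_n(q,T)$, and let $\omega_b=\min\{1,((b-1)L/N)^{2q}\}$. The sum is at most

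$$\sum_b\{\omega_b\|\mu_b\|^2+(1-\omega_b)LT\}\le nQN^{-2q}+LT+T\int_0^N\{1-(t/N)^{2q}\}\,dt=NT+LT.\qquad\square$$

**PROOF OF LEMMA 3.2.** For the component $H_j=H_{p_j,L}$, write

$$Z_j'=\prod_{b\le M}\tilde Z_{jb},\qquad Z_j''=\prod_{b>M}Z_{jb},$$

$$\ell_j'=\int\|v'-\mu'\|^2dH_j(v\mid Y),\qquad\ell_j''=\int\|v''\|^2dH_j(v\mid Y).$$

Let $\Gamma=\max_j(\sum_{b>M}\log V_{jb}-r_j)$. By Jensen's inequality, (6.2) and (6.4),

$$E\Gamma\le\rho^{-1}(\log K+C\|\mu''\|^2)\le Cn^\nu.$$

From (6.1), (6.2) and $Z_{jb}\ge m_{jb}$ we obtain

$$-r_j\le\log Z_j''\le r_j+\Gamma,\qquad\ell_j''\le\frac2s(\Gamma+2r_j). \tag{6.7}$$

Jensen's inequality and the bound $\langle\xi',x\rangle-\varepsilon\|x\|^2/2\le\|\xi'\|^2/(2\varepsilon)$ give

$$(1-\varepsilon)\ell_j'\le\|\xi'\|^2/\varepsilon-2\log Z_j'. \tag{6.8}$$

The posterior weights are $w_j=\lambda_jZ_j'Z_j''/W$, with $W\ge\lambda_1Z_1'Z_1''$. Their entropy is at most $\log K$, so

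$$-\sum_jw_j\log(\lambda_jZ_j'Z_j'')\le\log K-\log(\lambda_1Z_1'Z_1'').$$

Insert (6.7) and (6.8), apply Lemma 6.2 to the first component, and take expectations. Since $E\|\xi'\|^2=ML$, the result is

$$(1-\varepsilon)E\sum_jw_j\ell_j'\le n\varphi_n(q,T)+\frac{Cn^\nu}\varepsilon+4r_1+2E\sum_jw_j\Big(r_j+\log\frac{\lambda_j}{\lambda_1}\Big).$$

Also $n\bar R_n(\Pi,\theta_0)\le E\sum_jw_j(\ell_j'+2\ell_j'')+2\|\mu''\|^2$. Setting $\beta=1+4/s$ and using (6.7) again, we arrive at

$$(1-\varepsilon)\,n\bar R_n(\Pi,\theta_0)\le n\varphi_n(q,T)+\frac{Cn^\nu}\varepsilon+4r_1+2E\sum_jw_j\Big(\beta r_j+\log\frac{\lambda_j}{\lambda_1}\Big). \tag{6.9}$$

In case (i), the last term equals $2\beta r_1$. This proves (3.4).

In case (ii), the ratios $\lambda_j/\lambda_1$ are fixed, and $r_j\le\kappa n^\nu$ whenever $\nu(p_j)\le\nu$. It therefore suffices to show that $r_jEw_j\to0$, uniformly over $\Theta_q(Q)$, when $\nu(p_j)>\nu$.

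Let $\tilde Z_j=\prod_b\tilde Z_{jb}$ and $k_j=n^{\nu(p_j)}$. Each factor has mean one, so $E\tilde Z_{jb}^{1/2}\le1$. As $L=1$ and $S_b\ge1$, the prior density of $v_b$ is at most $(2\pi\sigma_{jb}^2)^{-1/2}$. Thus $\tilde Z_{jb}\le e^{\xi_b^2/2}/\sigma_{jb}$, and

$$E\tilde Z_{jb}^{1/2}\le(2/\sigma_{jb})^{1/2}\le1/2\qquad\text{for }b\le k_j/64.$$

Independence and Fatou's lemma give $E\tilde Z_j^{1/2}\le2^{-\lfloor k_j/64\rfloor}$.

On the other hand, Lemma 6.2, (6.4) and (6.7) show that

$$-\log\tilde Z_1\le\langle\xi,u+\mu''\rangle+Cn^\nu\log n,\qquad\|u+\mu''\|^2\le Cn^\nu\log n.$$

Hence $E\tilde Z_1^{-1/2}\le\exp(Cn^\nu\log n)$. Since $w_j\le\{\lambda_j\tilde Z_j/(\lambda_1\tilde Z_1)\}^{1/4}$, the Cauchy–Schwarz inequality yields, for large $n$,

$$Ew_j\le\exp\{-cn^{\nu(p_j)}+Cn^\nu\log n\}.$$

As $\nu(p_j)>\nu$, we conclude that $r_jEw_j\to0$. This completes the proof. □
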